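\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Img}{\operatorname{Im}}

\begin{document}

\title{Symmetry and the limits of inverse regression for Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which directions first-order \emph{inverse regression} can
recover when the covariate at one site is regressed on the responses at
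several sites. The covariates form a stationary Gaussian field on $\Z^N$ with
separable covariance, and the responses are conditionally independent with an
arbitrary link. Under a nondegeneracy condition on the correlation, met by all
Mat\'ern models when $N\ge2$, the recoverable directions are exactly those
fixed by every orthogonal symmetry of the link. With one index, three well
chosen sites then suffice, and two may not. With two indices, no number of
sites suffices for all links. For a Gaussian autoregression of order one, the
description by symmetries remains true with one index but fails in an example
with nine. If the correlation is summable with positive spectral density, a
kernel estimator finds the recoverable space at the root-$n$ rate.
\end{abstract}
\maketitle

\noindent\textsc{Keywords:} Inverse regression; Random fields; Dimension
reduction; Symmetry; Hermite expansion; Lower bounds.

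\section{Introduction}

In regression with spatial data, the covariates recorded at different sites
are usually correlated (see \cite{cressie}). Asymptotic theory tends to treat
this correlation as a difficulty, and looks for conditions under which a
method designed for independent observations keeps its properties. But
correlation can also change what a method is able to find. This paper
measures the change for inverse regression.

Let $X\in\R^d$ be a covariate with variance $\Sigma$ and let $Y$ be a real
response. The dimension reduction model of Li \cite{li} is
\begin{equation}\label{eq:model}
Y=g(\Phi X,\varepsilon),
\end{equation}
where $\Phi$ is a $D\times d$ matrix and $\varepsilon$ is independent of $X$.
The target is the \emph{effective dimension reduction} (EDR) space
$\Img(\Phi^T)$. For elliptical $X$, this space contains
$\Img(\Sigma^{-1}\Sigma_e)$, where $\Sigma_e=\mathbf{var}\,\E(X|Y)$. Zhu and
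Fang \cite{zhufang} studied a kernel estimator of $\Sigma_e$ for independent
data, and Loubes and Yao \cite{loubesyao} carried it over to strongly mixing
fields $(X_\bi,Y_\bi)$, $\bi\in\Z^N$. Later spatial versions treat functional
covariates \cite{chatla} or lagged covariates \cite{muehlmann}. These methods
condition on one response at a time.

However well $\Sigma_e$ is estimated, its range can be smaller than the EDR
space. The familiar cause is symmetry: for centered Gaussian $X$ and an even
link, $\Sigma_e=0$ (Cook and Weisberg \cite{cookweisberg}). It is not the only
cause. Damian et al.\ \cite{dplb} construct, for every $k$, a single-index link
whose first informative inverse moment has order $k$. For odd $k\ge3$, such a
link is not even and yet $\Sigma_e=0$. The usual remedy is to pass to moments
of higher order, as in \cite{cookweisberg,dlb,contour}.

We keep the first moment and ask how far it can go on a random field, where
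one can also compute $\E(X_\bo|Y_\bi,\bi\in A)$ for a set $A$ of sites. We work
with Gaussian covariates, a separable covariance and conditionally independent
responses. No regularity of the link is assumed. The answer has three parts.

\begin{itemize}
\item Under a condition (H) on the correlation, \emph{symmetry is the only
obstruction}. The inverse regressions span exactly the space of vectors fixed
by the symmetry group of the link (Theorem \ref{thm:main}). Condition (H)
holds for Mat\'ern and powered exponential correlations when $N\ge2$, however
weak the correlation is.
\item Under (H), the number of sites needed in the worst case is exactly three
for one index, and is unbounded for two. We also identify the single-index
links for which two sites fail (Theorems \ref{thm:single} and \ref{thm:lower}).
\item Space and time differ. For the exponential correlation with $N=1$, the
description by symmetries still holds with one index. With nine indices we
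give a link for which inverse regression finds a direction when $N=2$, and
finds nothing from the entire series when $N=1$ (Theorem \ref{thm:time}).
\end{itemize}

That correlated examples can help a learner is known for Boolean functions
observed along a random walk \cite{bmos,cmm}. We do not know of an earlier
description of the range of inverse regression on several responses. The
algebraic step of our main proof, which identifies tensor contractions with
invariants of a stabilizer, is a case of results of Schrijver
\cite{schrijver} and Regts \cite{regts}; we include a short proof. The example
with nine indices uses the Clifford systems of \cite{fkm,radeschi}.

Section \ref{s:setting} gives the model, condition (H) and two facts about
Hermite expansions. Section \ref{s:range} contains the main results and
Section \ref{s:estim} the estimator. Section \ref{s:concl} concludes, and all
proofs are in Section \ref{s:proofs}.

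\section{General setting and preliminary results}\label{s:setting}

\subsection{Notations and assumptions}

Sites of $\Z^N$ are written in bold, $|\cdot|$ is the Euclidean norm, and
$Y_A=(Y_\bi,\bi\in A)$. The letter $C$ denotes a constant that may change from
line to line. We assume the following throughout.

\begin{itemize}
\item $(X_\bi)$ is a centered Gaussian field in $\R^d$ with
$\E X_\bi X_\bj^T=\rho(\bi-\bj)\Sigma$, where $\rho(\bo)=1$ and $\Sigma$ is
invertible. Replacing $X_\bi$ by $\Sigma^{-1/2}X_\bi$, we take $\Sigma=I_d$.
\item Given the field $(X_\bi)$, the responses are independent and $Y_\bi$ has
law $Q(\cdot|X_\bi)$. The Markov kernel $Q$ is called the \emph{link}.
\end{itemize}

The directions found by inverse regression on the sites of $A$, on at most
$m$ sites, and on all sites, form the spaces
\[
\cR(A)=\Img\,\mathbf{var}\,\E(X_\bo|Y_A),\qquad
\cR_m=\sum_{\operatorname{Card}A\le m}\cR(A),\qquad \cR_\infty=\cR(\Z^N).
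\]
A vector $b$ is orthogonal to $\cR(A)$ if and only if $\E(b^TX_\bo|Y_A)=0$.
Hence $\cR(A)$ increases with $A$. By martingale convergence,
$\cR_\infty=\cR(A)$ for some finite $A$, which depends on the model. Since
$\E(X_\bo|Y_\bi)=\rho(\bi)\E(X_\bi|Y_\bi)$, the space $\cR_1$ is
$\Img\Sigma_e$, the target of \cite{loubesyao}.

The \emph{symmetry group} of the link and its \emph{fixed space} are
\begin{align*}
G&=\{O\in\mathrm O(d):\ Q(\cdot|Ox)=Q(\cdot|x)\text{ for almost all }x\},\\
\cF&=\{b\in\R^d:\ Ob=b\text{ for all }O\in G\}.
\end{align*}
In model (\ref{eq:model}), $G$ contains the map equal to $I$ on the EDR space
and to $-I$ on its orthogonal complement. So $\cF$ lies in the EDR space.

\subsection{Spatial dependency}

The following condition says that the correlations between $m$ distant sites
satisfy no analytic relation.

\begin{itemize}
\item[(H$_m$)] For every nonzero power series $\Psi$ in the variables
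$(c_{kl})_{1\le k<l\le m}$ that converges near $0$, each neighborhood of $0$
contains a point $c_{kl}=\rho(\bi_k-\bi_l)$, with $\bi_1,\dots,\bi_m\in\Z^N$, at
which $\Psi\ne0$.
\end{itemize}

We say that (H) holds if (H$_m$) holds for all $m\ge2$. Condition (H$_2$) just
means that $\rho$ takes nonzero values arbitrarily close to $0$.

\begin{lem}\label{lem:H}
Condition \textup{(H)} holds in each of the following cases, where
$\gamma>0$ and $|\bi|\to\infty$:
\begin{enumerate}
\item $-\log|\rho(\bi)|\sim\gamma|\bi|^a$, with $a>0$ and $(N,a)\ne(1,1)$;
\item $\rho(\bi)\sim\gamma|\bi|^{-a}$, with $a>0$ irrational.
\end{enumerate}
\end{lem}

Mat\'ern correlations, with or without a nugget, have the decay in (1) with
$a=1$. For estimation only, we use a second condition.

\begin{itemize}
\item[(S)] $\sum_\bi|\rho(\bi)|<\infty$, and
$\sum_\bi\rho(\bi)\cos(\bi\cdot\lambda)\ge\kappa>0$ for all $\lambda\in\R^N$.
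\end{itemize}

\begin{rem*}
The maximal correlation between two jointly Gaussian families equals the
supremum of the correlations between their linear forms \cite{kolroz}. Under
(S), the strong mixing coefficient of $(X_\bi,Y_\bi)$ between any two sets at
distance $t\ge1$ is therefore at most $\kappa^{-1}\sum_{|\bi|\ge t}|\rho(\bi)|$.
The field is then strongly mixing in the sense of \cite{loubesyao}.
\end{rem*}

\subsection{Results on Hermite expansions}

Let $Z$ be standard normal with density $\phi$. Put
$H_j=(-1)^j\phi^{(j)}/\phi$ and $h_j=H_j/\sqrt{j!}$, so that
$(h_j)_{j\in\mathbb N}$ is an orthonormal basis of $L^2(\phi)$, with
$\mathbb N=\{0,1,\dots\}$. For bounded measurable $u:\R\to\R$, write
$\hat u(j)=\E\,u(Z)H_j(Z)$.

The first lemma is an uncertainty principle in the spirit of Hardy's
\cite{hardy}. Some growth restriction is needed, as $u=v=H_3+H_6$ shows.

\begin{lem}\label{lem:hardy}
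Let $u,v$ be bounded, with $\hat v(2j)\,\hat u(2j+1)=0$ for all $j\ge1$. Then,
up to null sets, either $u$ is even or $v(z)+v(-z)$ is constant.
\end{lem}

\begin{lem}\label{lem:irred}
Let $u$ be bounded and not almost everywhere constant, and let
$0\in K\subset\mathbb N$. If the closed span of $\{h_k:k\in K\}$ is stable under
multiplication by $u$, then $K=\mathbb N$ or $K=2\mathbb N$.
\end{lem}

\section{The range of the inverse regression}\label{s:range}

\subsection{Symmetry is the only obstruction}

\begin{thm}\label{thm:main}
For every correlation and every link, $\cR_\infty\subset\cF$. If
\textup{(H)} holds, then $\cR_\infty=\cF$ for every link.
\end{thm}

For independent observations $\cR_\infty=\cR_1$. Thus the whole gain from
$\Img\Sigma_e$ to $\cF$ is due to the dependence.

\begin{rem*}
The theorem also covers $Y_\bi=g(X_\bi)+\varepsilon_\bi$, where
$(\varepsilon_\bi)$ is a spatially correlated Gaussian field independent of
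$(X_\bi)$. Indeed, $\E(X_\bo e^{\ii\omega\cdot Y_A})$ is then the corresponding
quantity for the noiseless model multiplied by
$\E e^{\ii\omega\cdot\varepsilon_A}\ne0$. So the spaces $\cR(A)$ are those of
the link $Q(\cdot|x)=\delta_{g(x)}$.
\end{rem*}

\subsection{The number of sites}

A link has a \emph{single index} if $Q(\cdot|x)=Q_0(\cdot|\beta^Tx)$ with
$|\beta|=1$. It is \emph{even} if $Q_0(\cdot|z)=Q_0(\cdot|-z)$ for almost all
$z$. It is \emph{antisymmetric} if $Q_0(\cdot|z)+Q_0(\cdot|-z)$ is the same
measure for almost all $z$.

\begin{thm}\label{thm:single}
Consider a single-index link.
\begin{enumerate}
\item If it is even, then $\cR_\infty=\cF=\{0\}$.
\item If it is not even and \textup{(H$_3$)} holds, then $\cR_3=\cF=\R\beta$.
\item Suppose that $\Sigma_e=0$ and that \textup{(H$_2$)} holds. Then
$\cR_2=\R\beta$ if and only if the link is neither even nor antisymmetric.
\end{enumerate}
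\end{thm}

The next result shows that three sites can be necessary, that they cannot be
chosen in advance, and that no bound on their number survives with two
indices.

\begin{thm}\label{thm:lower}
Let $\rho$ be any correlation function.
\begin{enumerate}
\item There is a non-even single-index link with $\cR_2=\{0\}$.
\item For every finite $A\subset\Z^N$, there is a non-even single-index link
with $\cR(A)=\{0\}$.
\item For every $m$, there is a link on $\R^2$ with $\cF=\R^2$ and
$\cR_m=\{0\}$.
\end{enumerate}
In these examples $Y$ is standard normal and $(X,Y)$ has a smooth positive
density.
\end{thm}

\subsection{Time series}

The case excluded from Lemma \ref{lem:H}(1) contains the Gaussian
autoregression of order one. Its correlations satisfy $c_{13}=c_{12}c_{23}$
for three ordered sites, so (H$_3$) fails.

\begin{thm}\label{thm:time}
Let $N=1$ and $\rho(i)=r^{|i|}$, with $0<|r|<1$.
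\begin{enumerate}
\item Every non-even single-index link has $\cR_\infty=\cF=\R\beta$.
\item There is a link on $\R^9$, not depending on $r$, with $\dim\cF=1$ and
$\cR_\infty=\{0\}$.
\end{enumerate}
\end{thm}

Take the link in (2) and the correlation $r^{|\bi|}$, $0<r<1$, on $\Z^2$. By
Theorem \ref{thm:main}, inverse regression on finitely many sites recovers
the fixed direction. Inverse regression on all the sites of a coordinate axis
recovers nothing. In particular, Theorem \ref{thm:main} does not extend to the
case $(N,a)=(1,1)$.

\section{Estimation of the recoverable space}\label{s:estim}

As in \cite{loubesyao}, the field is observed on
$\mathcal I_\bn=\prod_{k=1}^N\{1,\dots,n_k\}$. We put $\hat\bn=n_1\cdots n_N$
and let $\bn\to\infty$ with bounded ratios $n_k/n_l$. By Theorem
\ref{thm:lower}(2), no fixed window serves all links, so we combine windows of
all sizes. On each window we use a Fourier form of inverse regression, as in
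\cite{zhuzhuwen}.

Let $A_\ell=\{-\ell,\dots,\ell\}^N$ and
$\mathcal J_\ell=\{\bi:\bi+A_\ell\subset\mathcal I_\bn\}$. With
$\ell_\bn=\lfloor\min_kn_k/4\rfloor$, define
\[
\Lambda_\bn=\sum_{\ell=0}^{\ell_\bn}
\frac{2^{-\ell}}{(\operatorname{Card}\mathcal J_\ell)^2}
\sum_{\bi,\bj\in\mathcal J_\ell}
\exp\Big(-\tfrac12|Y_{\bi+A_\ell}-Y_{\bj+A_\ell}|^2\Big)X_\bi X_\bj^T .
\]
Let $\Pi_\bn$ be the orthogonal projector on the span of the eigenvectors of
$\Lambda_\bn$ whose eigenvalues exceed $\hat\bn^{-1/4}$.

\begin{thm}\label{thm:estim}
Assume \textup{(S)}. For every link there is a positive semidefinite matrix
$\Lambda$ with $\Img\Lambda=\cR_\infty$ and
\[
\E\|\Lambda_\bn-\Lambda\|\le C\hat\bn^{-1/2},
\]
where $C$ does not depend on the link. For each fixed link,
$\Pi_\bn-\Pi=\mathcal O_p(\hat\bn^{-1/2})$, where $\Pi$ is the orthogonal
projector on $\cR_\infty$. If \textup{(H)} also holds, $\Pi$ is the projector
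on $\cF$.
\end{thm}

\begin{rem*}
The bound on $\Pi_\bn$ is not uniform in the link, since it involves the
smallest positive eigenvalue of $\Lambda$.
\end{rem*}

\section{Conclusion}\label{s:concl}

For the Gaussian fields considered here, and under (H), the space targeted by
spatial inverse regression can be enlarged from $\Img\Sigma_e$ to the fixed
space $\cF$. No conditioning on further responses enlarges it more. Under (S)
as well, the larger space is still estimated at the root-$n$ rate.

Our results do not decide whether $\cR_\infty=\cF$ for nontrivial correlations
of finite range. Nor do they cover the prediction problem of
\cite[Section 4]{loubesyao}, in which covariates and responses are values of
the same field.

\section{Proofs and technical results}\label{s:proofs}

\subsection{Inverse regression and diagrams}

Let $\cU$ be the vector space of functions $u(x)=\int t(y)Q(dy|x)$, with $t$
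real, bounded and measurable. It contains the constants. An orthogonal matrix
$O$ is in $G$ if and only if $u\circ O=u$ almost everywhere for every
$u\in\cU$.

For finite $A$, we have $\E(b^TX_\bo|Y_A)=0$ if and only if $b^TX_\bo$ is
orthogonal to all products $\prod_{\bi\in A}t_\bi(Y_\bi)$. Conditional
independence then gives
\begin{equation}\label{eq:span}
\cR(A)=\operatorname{span}\Big\{\E\Big(X_\bo\prod_{\bi\in A}u_\bi(X_\bi)\Big):
\ u_\bi\in\cU\Big\}.
\end{equation}

For $u\in\cU$, consider the symmetric tensors
\[
T_j(u)=\nabla_\mu^{j}\,\E\,u(X_\bo+\mu)\big|_{\mu=0}\in(\R^d)^{\otimes j}.
\]
Their entries are the Hermite coefficients of $u$, so they determine $u$.
Hence $G$ is the common stabilizer in $\mathrm O(d)$ of all the $T_j(u)$.

A \emph{diagram with $m$ vertices} is a product
$T_{j_1}(u_1)\otimes\dots\otimes T_{j_m}(u_m)$, with $u_k\in\cU$, together with
a pairing of all its indices but one. Summing over the paired indices gives a
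vector of $\R^d$, the \emph{value} of the diagram. A \emph{loop} is a pair of
indices that belong to the same factor.

\begin{lem}\label{lem:diagram}
Under \textup{(H$_m$)}, the value of every diagram with $m$ vertices and no
loop belongs to $\cR_m$. For $m=1$ no condition is needed.
\end{lem}

\begin{proof}
For $m=1$ the value is $T_1(u)=\E X_\bo u(X_\bo)\in\cR_1$. Let $m\ge2$. For
small $c=(c_{kl})_{k<l}$, let $\Gamma_c$ be the symmetric matrix with these
entries and unit diagonal, and let $p_c$ be the density of
$\mathcal N(0,\Gamma_c\otimes I_d)$. Put
\[
F(c,\mu)=\int\prod_{k=1}^mu_k(x_k)\,p_c(x-\mu)\,dx,\qquad
\Psi(c)=\nabla_{\mu_1}F(c,0).
\]
The $u_k$ are bounded, and $p_c(x-\mu)$ is holomorphic with an integrable
Gaussian bound for complex $(c,\mu)$ near $0$. So $F$ is analytic near $0$.
Plackett's identity \cite{plackett}, which is immediate from the Fourier
transform of $p_c$, gives
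$\partial F/\partial c_{kl}=\nabla_{\mu_k}\cdot\nabla_{\mu_l}F$. For a
multi-index $\nu=(\nu_{kl})$ we obtain
\[
\partial^\nu\Psi(0)=\nabla_{\mu_1}\prod_{k<l}
(\nabla_{\mu_k}\cdot\nabla_{\mu_l})^{\nu_{kl}}
\prod_{k=1}^m\E\,u_k(X_\bo+\mu_k)\Big|_{\mu=0}.
\]
This is the value of the diagram with $\nu_{kl}$ pairs between the vertices
$k$ and $l$, and with its free index at vertex $1$. After renumbering, every
diagram without loops has this form.

At a point $c_{kl}=\rho(\bi_k-\bi_l)$ near $0$ the sites are distinct, and
differentiating the density gives
\[
\Psi(c)=\sum_{l=1}^m(\Gamma_c^{-1})_{1l}\,
\E\Big(X_{\bi_l}\prod_{k=1}^mu_k(X_{\bi_k})\Big).
\]
By stationarity and (\ref{eq:span}), this vector lies in $\cR_m$. If
$b\perp\cR_m$, then $b^T\Psi$ vanishes at all such points. By (H$_m$), all its
Taylor coefficients are zero.
\end{proof}

\subsection{Proof of Lemma \ref{lem:H}}

Let $\Psi(c)=\sum_\nu\psi_\nu c^\nu$ be a nonzero convergent power series.

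(1) Let $\Omega$ be the convex open set of $(p_1,\dots,p_m)\in(\R^N)^m$ whose
first coordinates are strictly increasing. For a nonzero integer vector
$(n_{kl})$, the function $\sum_{k<l}n_{kl}|p_k-p_l|^a$ is analytic on $\Omega$.
Its mixed Hessian in $(p_k,p_l)$ is $-n_{kl}$ times the Hessian of $|x|^a$ at
$x=p_k-p_l$. The latter has the eigenvalue $a(a-1)|x|^{a-2}$ once and the
eigenvalue $a|x|^{a-2}$ with multiplicity $N-1$. It is nonzero because
$(N,a)\ne(1,1)$. So each of these countably many functions vanishes only on a
null set. We can therefore fix $p\in\Omega$ such that the positive numbers
$w_{kl}=\gamma|p_k-p_l|^a$ are linearly independent over $\mathbb Q$.

Let $\bi_k$ be a site nearest to $Lp_k$, and let $L\to\infty$. The correlations
$c_{kl}=\rho(\bi_k-\bi_l)$ tend to $0$, and for each fixed $\nu$
\[
|c^\nu|=\exp\{-L^a(\nu\cdot w+o(1))\}.
\]
Among the $\nu$ with $\psi_\nu\ne0$, exactly one, say $\nu^*$, minimizes
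$\nu\cdot w$. Choose an integer $M$ with $M\min w_{kl}>\nu^*\cdot w$. The terms
of degree at least $M$ sum to $\mathcal O(\max|c_{kl}|^M)=o(|c^{\nu^*}|)$. Each
of the finitely many remaining terms with $\nu\ne\nu^*$ is also
$o(|c^{\nu^*}|)$. Hence $\Psi(c)\ne0$ for large $L$.

(2) Let $P$ be the nonzero homogeneous part of $\Psi$ of lowest degree, say
$q$. Take real numbers $p_1<\dots<p_m$ and the sites
$\bi_k=(\lfloor Lp_k\rfloor,0,\dots,0)$. Then
\[
\Psi(c)=(\gamma L^{-a})^q\big\{P\big(((p_l-p_k)^{-a})_{k<l}\big)+o(1)\big\}.
\]
It remains to show that a polynomial $P$ vanishing at all the points
$((p_l-p_k)^{-a})_{k<l}$ is zero. Fix $p_1,\dots,p_{m-1}$ and continue this
identity analytically in $p_m$. A turn around $p_k$ multiplies the argument of
index $(k,m)$ by $e^{-2\pi\ii a}$ and leaves the others unchanged. Since $a$
is irrational, $P$ vanishes on a product of infinite sets as a polynomial in
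these $m-1$ arguments. Its coefficients, which are polynomials in the other
arguments, therefore vanish for all $p_1<\dots<p_{m-1}$. Induction on $m$
gives $P=0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $O\in G$. The fields $(OX_\bi)$ and $(X_\bi)$ have the same law, and
$u\circ O=u$ for $u\in\cU$. So $O$ fixes each vector in (\ref{eq:span}). This
proves $\cR_\infty\subset\cF$. Now assume (H).

\emph{Step 1: the value of every diagram is in $\cR_\infty$.} View
$T=T_j(u)$, $j\ge1$, as a $d\times d^{j-1}$ matrix, and let $V$ be the sum of
the ranges of all these matrices. By symmetry of the tensors,
$T_j(u)\in V^{\otimes j}$. Some finite sum $S=\sum TT^T$ has range $V$. Since
$S$ is symmetric, the orthogonal projector on $V$ equals $q(S)$ for a
polynomial $q$ with $q(0)=0$.

A loop contracts two indices of one tensor against $I_d$. Its effect is
unchanged if $I_d$ is replaced by $q(S)$. Now $TT^T$ is obtained from two
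copies of $T$ by pairing $j-1$ indices of one with $j-1$ indices of the other.
Expanding $q(S)$ thus replaces the loop by a linear combination of chains of
new vertices. Each chain has at least two vertices and creates no loop. After
doing this for every loop, we apply Lemma \ref{lem:diagram}.

\emph{Step 2: the values of diagrams span $\cF$.} The stabilizer of a tensor
is defined by polynomial equations. By Hilbert's basis theorem, there is a
finite list $\mathbf T$ of tensors $T_j(u)$ whose stabilizer is $G$. Let
$b\in\cF$ and $\delta>0$. The map $O\cdot\mathbf T\mapsto Ob$ is well defined
and continuous on the compact orbit of $\mathbf T$. By the Stone--Weierstrass
theorem, there is a polynomial map $p$ with $|p(O\cdot\mathbf T)-Ob|\le\delta$
for all $O\in\mathrm O(d)$. Its average under the Haar probability measure,
\[
\bar p(\mathbf W)=\int O^{-1}p(O\cdot\mathbf W)\,dO,
\]
is an equivariant polynomial map with $|\bar p(\mathbf T)-b|\le\delta$.

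Each multihomogeneous part of $\bar p$ is an equivariant linear map applied to
a tensor product of copies of the components of $\mathbf W$. Such a linear map
is an $\mathrm O(d)$-invariant tensor. By the first fundamental theorem for
the orthogonal group \cite{weyl}, invariant tensors are linear combinations of
products of Kronecker symbols over pairings of the indices. So
$\bar p(\mathbf T)$ is a linear combination of values of diagrams, and it lies
in $\cR_\infty$ by Step 1. Letting $\delta\to0$ gives $b\in\cR_\infty$. \qed

\subsection{Proof of Lemma \ref{lem:hardy}}

For $s=\sigma+\ii\tau$ with $\sigma>1/2$, put
\[
\chi^+_s(\xi)=|\xi|^se^{-\xi^2/2},\quad
\chi_s^-(\xi)=\operatorname{sgn}(\xi)\chi_s^+(\xi),\quad
k_s^\pm(z)=\frac1{2\pi}\int e^{\ii z\xi}\chi_s^\pm(\xi)\,d\xi .
\]
The maps $s\mapsto\chi_s^\pm$ are holomorphic with values in the Sobolev space
$W^{1,2}(\R)$, and
\[
\|\chi_s^\pm\|_2^2=\Gamma(\sigma+\tfrac12),\qquad
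\|(\chi_s^\pm)'\|_2\le|s|\,\Gamma(\sigma-\tfrac12)^{1/2}
+\Gamma(\sigma+\tfrac32)^{1/2}.
\]
The Cauchy--Schwarz inequality and Plancherel's theorem give
$\|k_s^\pm\|_1\le C\|\chi^\pm_s\|_{W^{1,2}}$. Hence
\[
f_+(s)=\int v(z)k_s^+(z)\,dz,\qquad f_-(s)=\int u(z)k_s^-(z)\,dz
\]
are holomorphic for $\sigma>1/2$. For $\sigma\ge1$ they satisfy
$|f_\pm(s)|\le C|s|\,\Gamma(\sigma+\frac12)^{1/2}$.

The inverse Fourier transform of $\xi^je^{-\xi^2/2}$ is $\ii^jH_j\phi$.
Therefore
\begin{equation}\label{eq:interp}
|f_+(2j)|=|\hat v(2j)|\quad(j\ge1),\qquad
|f_-(2j+1)|=|\hat u(2j+1)|\quad(j\ge0).
\end{equation}
By the hypothesis, the function
\[
F(s)=\frac{f_+(s)f_-(s+1)}{s^2\sin(\pi s/2)}
\]
is holomorphic for $\sigma>1/2$. Outside the discs of radius $1/2$ centered at
the even integers, $|\sin(\pi s/2)|\ge C^{-1}e^{\pi|\tau|/2}$. Using the
maximum principle inside these discs, we get
\[
|F(s)|\le C\,\Gamma(\sigma+3)\,e^{-\pi|\tau|/2},\qquad\sigma\ge1 .
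\]

For $\Re w>0$, define
$\tilde F(w)=\int_\R F(\sigma+\ii\tau)w^{-\sigma-\ii\tau}d\tau$. This function
is holomorphic, and by Cauchy's theorem it does not depend on $\sigma\ge1$.
Moreover
\[
|\tilde F(w)|\le\frac{C\,\Gamma(\sigma+3)\,|w|^{-\sigma}}{\pi/2-|\arg w|}.
\]
If $\Re w\ge1$, then $\pi/2-|\arg w|\ge1/|w|$. Taking $\sigma=|w|$ and using
Stirling's formula, we find $|\tilde F(w)|\le C|w|^4e^{-|w|}$ on this
half-plane. So $\tilde F$ is bounded there and
\[
\int_\R\frac{\log|\tilde F(1+\ii t)|}{1+t^2}\,dt=-\infty .
\]
For a bounded holomorphic function on a half-plane, this forces $\tilde F=0$
(see \cite{koosis}). For $w>0$, $w\tilde F(w)$ is the Fourier transform of
$\tau\mapsto F(1+\ii\tau)$ at $\log w$. Hence $F=0$, and one of $f_+,f_-$
vanishes identically. The conclusion follows from (\ref{eq:interp}). \qed

\subsection{Proof of Theorem \ref{thm:single}}

We regard $u\in\cU$ as a function of $z=\beta^Tx$, so that
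$T_j(u)=\hat u(j)\beta^{\otimes j}$. Write $Z_\bi=\beta^TX_\bi$. We already know
that $\cR_\infty\subset\cF\subset\R\beta$.

(1) If the link is even, then $-I_d\in G$.

(2) Some $u\in\cU$ is not even, so $\hat u(2p+1)\ne0$ for some $p\ge0$. Take
three copies of $T_{2p+1}(u)$. Put $p$ pairs between the vertices $1$ and $2$,
$p$ pairs between $1$ and $3$, and $p+1$ pairs between $2$ and $3$. One index
of vertex $1$ is left free, and the value is $\hat u(2p+1)^3\beta$. By Lemma
\ref{lem:diagram}, $\beta\in\cR_3$.

(3) Suppose that the link is neither even nor antisymmetric. Then there are
$u,v\in\cU$ such that $u$ is not even and $v(z)+v(-z)$ is not constant. Lemma
\ref{lem:hardy} gives $j$ with $\hat v(2j)\hat u(2j+1)\ne0$. Pairing all the
indices of $T_{2j}(v)$ with indices of $T_{2j+1}(u)$ yields a nonzero multiple
of $\beta$, which lies in $\cR_2$ by Lemma \ref{lem:diagram}.

Conversely, even links are covered by (1). Let the link be antisymmetric with
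$\Sigma_e=0$. Each element of $\cU$ is then a constant plus an odd function
$u$ with $\hat u(1)=0$. For two such odd functions $u,v$,
\[
\E\,Z_\bo u(Z_\bi)=\rho(\bi)\hat u(1)=0,\qquad \E\,Z_\bo u(Z_\bi)v(Z_\bj)=0,
\]
the second equality by parity. So $\cR_2=\{0\}$ by (\ref{eq:span}). This
direction uses no condition on $\rho$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $u_1,\dots,u_k$ be smooth bounded functions with $\E u_a(X_\bo)=0$, and let
$F_0$ be the standard normal distribution function. For small $\delta>0$,
\begin{equation}\label{eq:link}
Q(dy|x)=\Big\{1+\delta\sum_{a=1}^ku_a(x)\cos\big(\pi aF_0(y)\big)\Big\}
\phi(y)\,dy
\end{equation}
is a link with a smooth positive density, and $Y$ is standard normal. The
cosines are orthogonal in $L^2(\phi)$, so
$\cU=\operatorname{span}(1,u_1,\dots,u_k)$. In (1) and (2) we take $d=k=1$. A
nonzero odd $u_1$ then gives a link that is antisymmetric and not even.

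(1) Take $u_1(z)=\sin z-\frac12e^{3/2}\sin2z$. Then
$\hat u_1(1)=\E u_1'(Z)=0$, so $\Sigma_e=0$. The last paragraph of the
previous proof gives $\cR_2=\{0\}$.

(2) Let $u$ range over the unit sphere of the span of the functions $\sin jz$,
$1\le j\le2^{\operatorname{Card}A}+1$. Consider the continuous map
\[
u\longmapsto\Big(\E\Big[X_\bo\prod_{\bi\in B}u(X_\bi)\Big]\Big)_{B\subset A}.
\]
Coordinates with $\operatorname{Card}B$ even are zero by parity, and the
others are odd in $u$. By the Borsuk--Ulam theorem, the map has a zero $u_1$.
Then $\cR(A)=\{0\}$ by (\ref{eq:span}).

(3) Identify $\R^2$ with $\mathbb C$ and put $q=2m+3$. Let $u_1,\dots,u_4$ be
the real and imaginary parts of $z^2e^{-|z|^2}$ and $z^qe^{-|z|^2}$. An
orthogonal map that preserves $z^2$ is $\pm I$, and $-I$ does not preserve
$z^q$. So $G=\{I\}$ and $\cF=\R^2$.

Consider a product of at most $m$ factors, each being one of these two complex
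functions or its conjugate, evaluated at some site. Rotating the whole field
by an angle $\alpha$ preserves its law. It multiplies $X_\bo$ times this
product by $e^{\ii\alpha(1+2a+qb)}$, where $a,b$ are integers with
$|a|+|b|\le m$. If $1+2a+qb=0$, then $b$ is odd and $|2a|\ge q-1>2m$, which is
impossible. So all these expectations vanish, and $\cR_m=\{0\}$. \qed

\subsection{Proof of Lemma \ref{lem:irred}}

Color the edge $\{k,k+1\}$ of $\mathbb N$ blue if exactly one of its ends is in
$K$, and red otherwise. We must show that only one color occurs. Suppose that
both do.

Identify functions with their sequences of coefficients in the basis $(h_k)$.
Multiplication by $z$ has the symmetric tridiagonal matrix $J$ with zero
diagonal and $J_{k,k+1}=\sqrt{k+1}$. Let $\Delta$ be diagonal, with entries $1$
on $K$ and $-1$ elsewhere. For each $j\ge0$, the symmetric matrix $M_j$ of
multiplication by $u^j$ commutes with $J$. By hypothesis it also commutes with
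$\Delta$. So it commutes with
\[
R=\tfrac12(J+\Delta J\Delta),\qquad B=\tfrac12(J-\Delta J\Delta),
\]
which are the parts of $J$ carried by the red and by the blue edges. All these
matrix products involve only finite sums. From here on we use only the
commutation with $R$ and $B$, so the two colors may be exchanged.

We shall find a finitely supported sequence $p\ne0$, a number $\lambda\ne0$
and a polynomial $q$, possibly zero, such that
\[
\mathcal E=\{v\in\R^{\mathbb N}:\ Rv=\lambda v,\ q(B)v=0\}
\]
contains $p$ and consists of sequences supported in one finite interval. This
suffices. Indeed, $\mathcal E$ then contains every $u^jp=M_jp$. These functions
span a finite-dimensional space of polynomials on which multiplication by $u$
acts symmetrically. An eigenvector of this action is a nonzero polynomial, so
$u$ is constant almost everywhere, a contradiction.

Call a \emph{run} a maximal interval whose edges all have one color. The
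matrix $R$ is block diagonal over the red runs and zero elsewhere, and
likewise for $B$. In each case below, $p$ is an eigenvector of the block of
$R$ on one finite red run, with eigenvalue $\lambda\ne0$. Every solution of
$Rv=\lambda v$ vanishes outside the red runs.

\emph{Case 1: there are finitely many runs.} One color, say red, has finitely
many edges. Take $q=0$.

In the other two cases there are infinitely many runs, all finite, with
alternating colors.

\emph{Case 2: all but finitely many runs of one color, say red, have two
edges.} The nonzero eigenvalues on a run $[a,a+2]$ are $\pm\sqrt{2a+3}$. They
differ from $\lambda$ for large $a$. Again take $q=0$.

\emph{Case 3: infinitely many blue runs do not have two edges.} Since the blue
runs are finite, $q(B)p=0$ for some polynomial $q\ne0$. Let $L$ bound the
moduli of its roots. Take $v\in\mathcal E$ and a blue run $[a,b]$ with
$a+1>L^2$. Let $v'$ and $B'$ be the restrictions of $v$ and $B$ to this run.
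Then $v'$ is supported on $\{a,b\}$. It is also a sum of eigenvectors of $B'$
with eigenvalues in $[-L,L]$, because $q(B')v'=0$.

If $b-a\ne2$, then
\[
|B'v'|^2=(a+1)v_a^2+bv_b^2\ge(a+1)|v'|^2,
\]
so $v'=0$. If $b-a=2$, the nonzero eigenvalues of $B'$ exceed $L$ in modulus.
So $B'v'=0$, that is, $\sqrt{a+1}\,v_a+\sqrt{a+2}\,v_b=0$. In both situations
$v_a=0$ implies $v'=0$. On a red run, the recurrence $Rv=\lambda v$ likewise
shows that $v$ vanishes on the run if it vanishes at the left end.

Fix one blue run $[a,b]$ with $a+1>L^2$ and $b-a\ne2$. Every $v\in\mathcal E$
vanishes on it, and hence on all later runs. \qed

\subsection{Proof of Theorem \ref{thm:time}}

(1) Put $Z_i=\beta^TX_i$. The operator $Pv(z)=\E(v(Z_1)|Z_0=z)$ satisfies
$Ph_k=r^kh_k$, and these eigenvalues are distinct and nonzero. Let $V$ be the
smallest closed subspace of $L^2(\phi)$ that contains $1$ and is stable under
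$v\mapsto P(uv)$ for all $u\in\cU$. Taking $u=1$ shows that $V$ is stable under
$P$. So $V$ is the closed span of $\{h_k:k\in K\}$ for some $K\ni0$. As $P$ is
diagonal and injective, $P(uv)\in V$ implies $uv\in V$. Thus $V$ is stable
under multiplication by every $u\in\cU$. In particular $\cU\subset V$.

Some $u\in\cU$ is not even. It is then not constant, and $K\ne2\mathbb N$.
Lemma \ref{lem:irred} gives $K=\mathbb N$, so $h_1\in V$. By the Markov
property,
\[
\E\Big(Z_0\prod_{i=1}^mu_i(Z_i)\Big)
=\big\langle h_1,\,P(u_1P(u_2\cdots P(u_m)\cdots))\big\rangle .
\]
The functions paired with $h_1$ on the right span a dense subspace of $V$. So
one of these expectations is nonzero, and $\beta\in\cR_\infty$.

(2) Identify $\R^8$ with the pairs $x=(x_1,x_2)$ of quaternions. The Hopf map
\[
w(x)=(|x_1|^2-|x_2|^2,\ 2x_1\bar x_2)\in\R\times\mathbb H=\R^5
\]
satisfies $|w(x)|=|x|^2$. For $\theta=(s,q)\in\R\times\mathbb H$ we have
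$\theta\cdot w(x)=x^TP_\theta x$, where
\[
P_\theta(x_1,x_2)=(sx_1+qx_2,\ \bar qx_1-sx_2).
\]
The real matrix $P_\theta$ is symmetric, has trace zero, and satisfies
$P_\theta^2=|\theta|^2I_8$. Let $P_1,\dots,P_5$ correspond to
$\theta=(1,0),(0,1),(0,i),(0,j),(0,k)$, where $i,j,k$ are the quaternion units.
As quaternionic matrices, $P_1=\operatorname{diag}(1,-1)$,
$P_2P_3=\operatorname{diag}(-i,i)$ and $P_4P_5=\operatorname{diag}(-i,-i)$.
Hence
\begin{equation}\label{eq:chiral}
P_1P_2P_3P_4P_5=-I_8 .
\end{equation}
On $\R^9=\R^8\times\R$, take the link (\ref{eq:link}) with
\[
u_a(x,t)=t\,w_a(x)\,e^{-|x|^2-t^2},\qquad a=1,\dots,5 .
\]

\emph{The fixed space.} An element $O\in G$ preserves each polynomial
$t\,w_a(x)$. The quadratic form $w_a$ has rank $8$ and is therefore
irreducible. By unique factorization, $t\circ O=\epsilon t$ with
$\epsilon=\pm1$. So $O=O'\oplus\epsilon$, and $O'^TP_aO'=\epsilon P_a$ for all
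$a$. Multiplying these five identities and using (\ref{eq:chiral}) gives
$\epsilon^5=1$. Thus $G$ fixes the $t$-axis. Since $(-I_8)\oplus1\in G$, the
space $\cF$ is exactly this axis.

\emph{The inverse regression.} Write $X_n=(\xi_n,t_n)$, where $(\xi_n)$ and
$(t_n)$ are independent autoregressions. Given the past, $\xi_{n+1}$ has law
$\mathcal N(r\xi_n,vI_8)$ with $v=1-r^2$. For small $\theta$, put
$\eta=1-4v^2|\theta|^2$. Then
\[
\det(I_8-2vP_\theta)=\eta^4,\qquad
(I_8-2vP_\theta)^{-1}=\eta^{-1}(I_8+2vP_\theta),
\]
and a Gaussian integral gives
\[
\E\big(e^{\theta\cdot w(\xi_{n+1})}\,\big|\,\xi_n,\xi_{n-1},\dots\big)
=\eta^{-2}\exp\Big\{\frac{r^2}{\eta}
\big(\theta\cdot w(\xi_n)+2v|\theta|^2|w(\xi_n)|\big)\Big\}.
\]
The right side depends only on $w(\xi_n)$, and it is unchanged when $\theta$
and $w(\xi_n)$ both change sign. So $W_n=w(\xi_n)$ is a Markov chain whose
transition kernel commutes with the change of sign. The same formula with
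$r=0$ and $v=1$ shows that its marginal law is symmetric. Hence the processes
$(W_n,t_n)$ and $(-W_n,-t_n)$ have the same law.

This change of sign preserves every
$u_a(X_n)=t_nW_{n,a}e^{-|W_n|-t_n^2}$ and reverses $t_0$. So the last
coordinate of each vector in (\ref{eq:span}) is zero. Since
$\cR_\infty\subset\cF$, we conclude that $\cR_\infty=\{0\}$. \qed

\subsection{Proof of Theorem \ref{thm:estim}}

Fix $\ell$ and write $A=A_\ell$. For $\omega\in\R^A$, put
\[
\zeta_\bi=X_\bi e^{\ii\omega\cdot Y_{\bi+A}},\qquad
\varphi_\ell(\omega)=\E\zeta_\bo,\qquad
\varphi_{\ell,\bn}(\omega)=\frac1{\operatorname{Card}\mathcal J_\ell}
\sum_{\bi\in\mathcal J_\ell}\zeta_\bi .
\]
Let $\gamma_\ell$ be the standard Gaussian measure on $\R^A$. Then
\[
\Lambda_\bn=\sum_{\ell\le\ell_\bn}2^{-\ell}
\int\varphi_{\ell,\bn}\varphi_{\ell,\bn}^*\,d\gamma_\ell,
\qquad\text{and we set}\qquad
\Lambda=\sum_{\ell\ge0}2^{-\ell}\int\varphi_\ell\varphi_\ell^*\,d\gamma_\ell .
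\]
The matrix $\Lambda$ is real and positive semidefinite. We have
$b^T\Lambda b=0$ if and only if $b^T\varphi_\ell\equiv0$ for all $\ell$, that
is, $\E(b^TX_\bo|Y_{A_\ell})=0$ for all $\ell$. So $\Img\Lambda=\cR_\infty$.

Suppose that $\bi+A$ and $\bj+A$ are disjoint. The covariance of $\zeta_\bi$
and $\zeta_\bj$ then equals that of their conditional expectations given the
covariates, which are functions of $X_{\bi+A}$ and $X_{\bj+A}$. Under (S), the
covariance matrix of $X_A$ has eigenvalues at least $\kappa$. The result of
\cite{kolroz} recalled in Section \ref{s:setting} gives
\[
\big|\E(\zeta_\bi-\varphi_\ell)^*(\zeta_\bj-\varphi_\ell)\big|
\le\frac d\kappa\sum_{\mathbf a,\mathbf b\in A}
|\rho(\bi-\bj+\mathbf a-\mathbf b)| .
\]
If the two sets meet, the sum contains $\rho(\bo)=1\ge\kappa$, and the bound
follows from the Cauchy--Schwarz inequality. For $\ell\le\ell_\bn$ we have
$\operatorname{Card}\mathcal J_\ell\ge2^{-N}\hat\bn$. Therefore, uniformly in
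$\omega$ and in the link,
\[
\E|\varphi_{\ell,\bn}-\varphi_\ell|^2\le C(2\ell+1)^{2N}/\hat\bn .
\]
Since $|\varphi_\ell|^2\le d$ and $\E|\varphi_{\ell,\bn}|^2\le d$, it follows
that
\[
\E\|\Lambda_\bn-\Lambda\|\le
C\hat\bn^{-1/2}\sum_{\ell\ge0}2^{-\ell}(2\ell+1)^N+d\,2^{-\ell_\bn}
\le C\hat\bn^{-1/2}.
\]
With probability tending to one, exactly $\operatorname{rank}\Lambda$
eigenvalues of $\Lambda_\bn$ exceed $\hat\bn^{-1/4}$. If $\Lambda=0$, then
$\Pi_\bn=\Pi=0$ on this event. Otherwise the Davis--Kahan inequality bounds
$\|\Pi_\bn-\Pi\|$ on this event by $C\|\Lambda_\bn-\Lambda\|$ divided by the
smallest positive eigenvalue of $\Lambda$. The last assertion follows from
Theorem \ref{thm:main}. \qed

\end{document}
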